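\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\npp}{\textsc{Npp}}
\newcommand{\bss}{\boldsymbol{\sigma}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\PR}{\mathbb P}
\newcommand{\EX}{\mathbb E}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\rhat}{\hat\rho}
\newcommand{\ii}{\mathrm i}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The range of the local REM property]{The range of the local REM property for number partitioning at constant energy scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

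\begin{abstract}
In the number partitioning problem, $n$ weights are split into two groups, and the energy of a partition is the difference of the two sums, divided by $\sqrt n$. For i.i.d.\ weights with finite second moment and a density in $L^{1+\epsilon}$, Borgs, Chayes, Mertens and Nair proved that any fixed number $l$ of energy levels above a fixed energy form a Poisson process in the limit, as in the random energy model (REM). Under the same assumptions, we determine how fast $l$ may grow. For $l=o(2^n)$, the first $l$ levels, unfolded by a smoothed density of states of the sample, can be coupled to a Poisson process with an error that is $o(\sqrt l)$ in probability if and only if $(\log l-n\log(4/e))/\sqrt n\to-\infty$. In the critical window the fluctuations are still Brownian, with an explicit variance that decreases from one to zero. We also compute the exponential growth rate of the energy-averaged number variance. It departs from the Poisson rate at $(4/e)^n$ levels and saturates at $(2e/\pi)^n$ levels.
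\end{abstract}

\maketitle

\section{Introduction}

Random optimization problems can often be read as disordered spin systems, and this point of view has led to precise predictions about their costs. One of them is that the costs of exponentially many solutions, although determined by a few random parameters, look locally like independent random variables. In this paper we determine how far ``locally'' extends for the number partitioning problem (\npp) at a fixed energy.

An instance of the \npp\ is a list of weights $X_1,\dots,X_n$, here taken to be i.i.d. A partition into two groups is described by a spin configuration $\bss\in\{-1,+1\}^n$, and its \emph{energy} is
\[
E(\bss)=\frac{|H(\bss)|}{\sqrt n},\qquad H(\bss)=\sum_{i=1}^n\sigma_iX_i .
\]
Identifying $\bss$ with $-\bss$ and sorting the $N=2^{n-1}$ energies gives the \emph{spectrum} $E_1\le\dots\le E_N$.

Mertens \cite{Mer} proposed to treat the lowest energies as independent, as in Derrida's random energy model (REM) \cite{Der}. Borgs, Chayes and Pittel \cite{BCP} proved the resulting Poisson law. The \emph{local REM conjecture} of Bauke, Franz and Mertens \cite{BFM} asserts the same law above every fixed energy $\alpha$. It was proved by Borgs, Chayes, Mertens and Nair \cite{BCMN1}. In \cite{BCMN2} these authors showed, under a stronger assumption on the weights, that it holds for $\alpha=o(n^{1/4})$ and fails at order $n^{1/4}$. Bovier and Kurkova \cite{BK} treated a large class of spin glasses. Poisson limits for randomly thinned spectra are due to Ben Arous, Gayrard and Kuptsov \cite{BGK} and, with a sample-dependent centering, to Concetti and Franchini \cite{CF}.

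These limit theorems describe a bounded number of consecutive levels. Since the spectrum has only $n$ parameters, one expects a long enough stretch of it to reveal correlations. The same issue arises for free fermions, whose levels are also subset sums \cite{CMM}; long-range correlations there have been studied through the spectral form factor \cite{MMF}. The closest rigorous result known to us concerns a different model. Str\"ombergsson and S\"odergren \cite{SS} proved Brownian fluctuations for the number of points of a random lattice of high dimension in a ball of subexponential volume.

We show that, at a fixed energy and under the assumptions of \cite{BCMN1}, the unfolded spectrum of the \npp\ follows a Poisson process, on the scale of its fluctuations, for about $(4/e)^n\approx1.47^n$ levels and no further. Longer stretches are more rigid. The energy-averaged number variance eventually saturates on the exponential scale, in analogy with Berry's theory for integrable quantum systems \cite{Berry}.

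The constant $4/e$ has a simple heuristic explanation. A window with $l$ levels probes the Fourier transform $F(t)=\prod_i2\cos(tX_i)$ of the spectrum at frequencies of order $2^n/l$. The mean of $F(t)^2$ is about $2^n$, as it would be for independent levels. But this mean is carried by peaks that occupy a fraction $(2/e)^n$ of the frequency axis. A typical sample has such peaks at the relevant frequencies only if $2^n/l>(e/2)^n$.

Our proof uses two ideas from elsewhere. The first is the truncation of rare large terms in a sum of random exponentials. It underlies the fluctuation theory of the REM partition function, where a Gaussian limit with reduced variance also appears at a critical point \cite{BKL}. The second is normal approximation through integration by parts, as used by Meckes \cite{Mec} for Laplace eigenfunctions and by Nualart and Ortiz-Latorre \cite{NO} on Wiener space.

\section{Statement of Results}

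Throughout the paper, $X_1,\dots,X_n$ are independent copies of a random variable $X$ whose density $\rho$ satisfies
\begin{equation}\label{dist}
\int x^2\rho(x)\,dx=1,\qquad \int\rho(x)^{1+\epsilon}\,dx<\infty\quad\text{for some }\epsilon>0 .
\end{equation}
Any finite second moment reduces to this case by scaling. We fix $\alpha\ge0$ and let $r$ be the number of levels below $\alpha$. We write $w_1,w_2,\dots$ for independent exponential variables of mean one, and $\Phi$ for the standard normal distribution function.

The main theorem of \cite{BCMN1} states that, under \eqref{dist} and for fixed $l$,
\begin{equation}\label{old}
\xi_n^{-1}(E_{r+j}-\alpha)_{j\le l}\ \Rightarrow\ (w_1+\dots+w_j)_{j\le l},
\qquad \xi_n=\sqrt{2\pi}\,2^{-n}e^{\alpha^2/2}.
\end{equation}

To follow $l$ levels on the scale of their fluctuations, one needs the mean spacing to relative precision $l^{-1/2}$. We therefore take it from the sample. Let
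\[
\mu=\sum_{\bss}\delta_{H(\bss)},\qquad F(t)=\int e^{\ii tx}\mu(dx)=\prod_{i=1}^n2\cos(tX_i).
\]
Fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The \emph{smoothed density of states} and the \emph{unfolded levels} are
\begin{equation}\label{unfold}
D(x)=\frac1{2\pi}\int\chi(t/n)F(t)e^{-\ii tx}\,dt,\qquad
\widehat E_j=\int_{\sqrt n\,\alpha}^{\sqrt n\,E_{r+j}}D(x)\,dx .
\end{equation}
Thus $D$ is $\mu$ smoothed on the scale $1/n$. We put $\widehat E_j=0$ if $j=0$ or $r+j>N$, and we set $\hat\xi_n=1/(\sqrt n\,D(\sqrt n\,\alpha))$. For a sequence of positive integers $l=l_n$, let
\[
\kappa_n=\frac{\log l_n-n\log(4/e)}{\sqrt n}.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{dist}, fix $\alpha\ge0$, and let $1\le l=o(2^n)$. The following are equivalent.
\begin{enumerate}
\item[(a)] For each $n$, the levels and the variables $w_j$ can be coupled in such a way that
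\[
\frac1{\sqrt l}\max_{1\le j\le l}\bigl|\widehat E_j-(w_1+\dots+w_j)\bigr|\to0\quad\text{in probability.}
\]
\item[(b)] $\kappa_n\to-\infty$.
\end{enumerate}
Moreover, $\hat\xi_n/\xi_n\to1$ in probability. If $l\le(3/2)^n$ for large $n$, and in particular under (b), one may replace $\widehat E_j$ by $(E_{r+j}-\alpha)/\hat\xi_n$ in (a).
\end{theorem}

The next theorem describes the transition. Let $\bss^{(k)}$ be the configuration with $H(\bss^{(k)})=\sqrt nE_k$, and let $Q_{ij}=n^{-1/2}\bss^{(r+i)}\cdot\bss^{(r+j)}$ be the rescaled overlap.

\begin{theorem}\label{thm:window}
Assume \eqref{dist}, fix $\alpha\ge0$, and let $l\to\infty$ with $l=o(2^n)$ and $\kappa_n\to\kappa\in[-\infty,\infty]$. Then the polygonal path through the points $\bigl(j/l,(\widehat E_j-j)/\sqrt l\bigr)$, $0\le j\le l$, converges weakly in $C[0,1]$ to $\sqrt v$ times a standard Brownian motion, where
\begin{equation}\label{v}
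v=\Phi\Bigl(-\frac{\kappa}{\sqrt{\pi^2/3-3}}\Bigr).
\end{equation}
In addition, if $(i,j)$ is a uniformly chosen pair of distinct indices in $\{1,\dots,l\}$, independent of the weights, then $Q_{ij}$ converges in distribution to a standard normal.
\end{theorem}

Beyond the window, $v=0$. To measure the fluctuations that remain, we average over the energy. For $1<b<2$, an interval of length $\delta=(b/2)^n$ in the bulk of $\mu$ holds $b^{n+o(n)}$ levels on average. Define the \emph{number variance} by
\[
\Sigma_n(b)^2=\frac1{\sqrt n}\int_{\R}\Bigl(\mu([x,x+\delta])-\int_x^{x+\delta}D\Bigr)^2dx .
\]

\begin{theorem}\label{thm:var}
Assume \eqref{dist} and let $1<b<2$. Then $\Sigma_n(b)^{1/n}$ converges in probability to
\[
\Psi(b)=\min_{1\le q\le2}\Bigl(\frac b2\Bigr)^{1-1/q}\Bigl(\frac{\Gamma(q+1)}{\Gamma(q/2+1)^2}\Bigr)^{1/q}.
\]
One has $\Psi(b)=\sqrt b$ for $b\le4/e$, $\Psi(b)<\sqrt b$ for $b>4/e$, and $\Psi(b)=4/\pi$ for $b\ge2e/\pi$.
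\end{theorem}

\begin{remark}\
\begin{enumerate}
\item For fixed $l$, statement (a) is equivalent to \eqref{old}, and we quote \cite{BCMN1} for this case. The proofs for $l\to\infty$ do not use \eqref{old}.
\item The threshold is not caused by our choice of scale. For $l\le(3/2)^n$, Theorem~\ref{thm:window} also holds with $(E_{r+j}-\alpha)/\hat\xi_n$ in place of $\widehat E_j$, by \eqref{linear} below. Hence the scale-free quantity
\[
\sqrt l\,\Bigl(\frac{E_{r+j}-\alpha}{E_{r+l}-\alpha}-\frac jl\Bigr),
\]
as a function of $j/l$, converges to $\sqrt v$ times a Brownian bridge. A Poisson process of any rate would give $v=1$.
\item The overlap statement concerns a randomly chosen pair. We do not prove it for prescribed indices that grow with $n$.
\end{enumerate}
\end{remark}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:window}}

\subsection{Outline of the Proof}

Multiplying the weights by independent random signs preserves \eqref{dist} and changes neither $\mu$ nor the overlaps. We may therefore assume that $\rho$ is even. Almost surely the values $H(\bss)$ are distinct and nonzero, and the positive atoms of $\mu$ are the numbers $\sqrt nE_k$. Put
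\[
a=\alpha\sqrt n,\qquad p=\frac{e^{-\alpha^2/2}}{\sqrt{2\pi n}},\qquad T=\frac{2^np}{l},
\]
so that $[a,a+1/T]$ holds about $l$ atoms. The main step is a limit theorem for
\[
W(s)=\frac1{\sqrt l}\Bigl(\mu([a,a+s/T])-\int_a^{a+s/T}D\Bigr),\qquad0\le s\le2 .
\]

\begin{theorem}\label{thm:count}
Under the assumptions of Theorem~\ref{thm:window}, $W$ converges weakly, in the Skorokhod space on $[0,2]$, to $\sqrt v$ times a standard Brownian motion.
\end{theorem}

The method of moments is not suited to this range. There are about $6^n$ quadruples of configurations with $\bss^1+\bss^2=\bss^3+\bss^4$, and a rough count suggests that they dominate the fourth moment of $W$ as soon as $l>(4/3)^n$. We instead write $W$ as a Fourier integral and remove the frequencies at which $|F|$ is too large or too small. We show that the second and fourth moments of the truncated integrals obey Wick's rule. An integration by parts in a fixed number $m$ of the weights then gives normality up to an error $O(m^{-1/2})$. The same moment bounds give tightness.

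The letters $c,C$ denote positive constants that do not depend on $n$, and all estimates are for large $n$. The symbols $O_P$ and $o_P$ refer to bounds in probability.

\subsection{Integral Representation}

Let $\rhat(t)=\EX\cos(tX)$. By \eqref{dist}, $\rhat(t)=1-t^2/2+o(t^2)$ near zero, $\rhat(t)\to0$ at infinity, and
\begin{equation}\label{rhobd}
|\rhat(t)|\le e^{-c\min(t^2,1)} .
\end{equation}
The Hausdorff--Young inequality gives $\rhat\in L^{n_0}$ for some integer $n_0\ge2$. Hence the set
\[
\cR=\{u\in\R:|\rhat(u)|>n^{-20}\}
\]
has Lebesgue measure at most $n^C$. We write $\theta,\theta_1,\theta_2$ for independent uniform angles, independent of $X$. Since $\rhat$ vanishes at infinity, $tX$ modulo $2\pi$ converges in law to $\theta$ as $t\to\infty$.

For a real Schwartz function or step function $\varphi$, let $\hat\varphi(y)=\int\varphi(x)e^{-\ii xy}dx$ and
\[
W(\varphi)=\frac1{\sqrt l}\int\varphi(T(x-a))\,\bigl(\mu(dx)-D(x)\,dx\bigr).
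\]
Since $lT^2=2^npT$, Fourier inversion gives, almost surely, $W(\varphi)=\cI[h_\varphi]$, where
\begin{equation}\label{rep}
\begin{aligned}
\cI[h]&=(2^npT)^{-1/2}\int_0^\infty(1-\chi(t/n))\,h(t)F(t)\,dt,\\
h_\varphi(t)&=\pi^{-1}\operatorname{Re}\bigl(\hat\varphi(t/T)e^{-\ii ta}\bigr).
\end{aligned}
\end{equation}
For step functions the integral is improper at infinity.

We will need a quantitative form of the equidistribution of $tX$.

\begin{definition}
Let $d\in\{1,2\}$ and $t,u\in\R^d$. We call $t$ \emph{generic for $u$} if $k\cdot t+k'\cdot u\notin\cR$ for all $k,k'\in\mathbb Z^d\cap[-n^3,n^3]^d$ with $k\ne0$. We write $\cE\subset\R$ for the set of frequencies that are not generic for $0$.
\end{definition}

If $t$ is generic for $u$, then $t_i\notin\cE$ and $t_i+u_i\notin\cE$ for each $i$. A union bound shows that, for every $u$ and every interval $J$,
\begin{equation}\label{nongen}
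\bigl|\{t\in J^d:\ t\text{ is not generic for }u\}\bigr|\le n^C|J|^{d-1}.
\end{equation}

\begin{lemma}\label{lem:equi}
Let $\psi$ be a function on $(\R/2\pi\mathbb Z)^{2d}$ whose supremum norm and Lipschitz constant are at most $M$. If $t$ is generic for $u$, then
\[
\bigl|\EX\psi(tX,uX)-\EX\psi((\theta_i)_{i\le d},uX)\bigr|\le CMn^{-2}.
\]
\end{lemma}

\begin{proof}
The Fej\'er mean of $\psi$ of degree $n^3$ in each variable differs from $\psi$ by at most $CMn^{-3}\log n$. It has $O(n^{12})$ Fourier coefficients, each at most $M$ in modulus. A mode $(k,k')$ with $k=0$ contributes equally to both expectations. A mode with $k\ne0$ contributes at most $Mn^{-20}$ to the first and nothing to the second.
\end{proof}

\subsection{First and Second Moments}

We begin with two estimates that need no truncation.

\begin{lemma}\label{lem:first}\
\begin{enumerate}
\item[(a)] $\sup_x\bigl|2^{-n}\sqrt n\,D(\sqrt n\,x)-(2\pi)^{-1/2}e^{-x^2/2}\bigr|\to0$ in probability.
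\item[(b)] $\EX\sup_I\bigl|\mu(I)-\int_ID\bigr|\le(4/\pi+o(1))^n$, where $I$ ranges over all intervals.
\end{enumerate}
\end{lemma}

\begin{proof}
The supremum in (a) is at most
\[
\int\bigl|\chi(un^{-3/2})\,2^{-n}F(u/\sqrt n)-e^{-u^2/2}\bigr|\,du .
\]
For fixed $u$, the variable $2^{-n}F(u/\sqrt n)$ has mean $\rhat(u/\sqrt n)^n\to e^{-u^2/2}$ and second moment $2^{-n}(1+\rhat(2u/\sqrt n))^n\to e^{-u^2}$. By \eqref{rhobd}, this second moment is at most $e^{-c\min(u^2,n)}$. So the expectation of the integral over $|u|\le\sqrt n$ tends to zero by dominated convergence, and that of the remaining part is exponentially small.

For (b) we use Esseen's inequality \cite[\S XVI.3]{Fel}. For a centered probability measure $\nu$ and an even real Schwartz function $g$ of integral one, it states that for every $L>0$,
\[
\sup_x\Bigl|\nu((-\infty,x])-\int_{-\infty}^xg\Bigr|\le\frac1\pi\int_{-L}^L\frac{|\hat\nu(t)-\hat g(t)|}{|t|}\,dt+\frac{24\|g\|_\infty}{\pi L}.
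\]
Take $\nu=2^{-n}\mu$, $g=2^{-n}D$ and $L=4^n$. Then $\|g\|_\infty\le n$, and the integrand vanishes for $|t|\le n$. For $|t|>n$ we have $\EX|F(t)|=(4/\pi+o(1))^n$ uniformly, because $\EX|2\cos\theta|=4/\pi$.
\end{proof}

\begin{lemma}\label{lem:second}
If $h$ is real, bounded and square integrable, and $\cI[h]$ exists almost surely, then
\[
\EX\,\cI[h]^2\le CT^{-1}\bigl(\|h\|_2^2+e^{o(n)}\|h\|_\infty^2\bigr),
\]
uniformly in $h$.
\end{lemma}

\begin{proof}
By Fatou's lemma we may assume that $h$ has compact support. For $t,t'>n$, put $x=|\rhat(t-t')|$ and $y=|\rhat(t+t')|=o(1)$. Then
\[
|\EX F(t)F(t')|=2^n|\rhat(t-t')+\rhat(t+t')|^n\le2^n(x+y)^n .
\]
The set where both $t-t'$ and $t+t'$ lie in $\cR$ has area at most $n^C$, and on it $(x+y)^n\le e^{o(n)}$. Elsewhere $\min(x,y)\le n^{-20}$. Distinguishing whether or not $\min(x,y)\le\max(x,y)/n$, we get there
\[
(x+y)^n\le e\max(x,y)^n+\bigl((n+1)\min(x,y)\bigr)^n\le k(t-t')+k(t+t'),
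\]
where $k=e|\rhat|^n+n^{-1}|\rhat|^{n_0}$. By \eqref{rhobd} and $\rhat\in L^{n_0}$ we have $\|k\|_1\le Cn^{-1/2}\le Cp$. Young's convolution inequality completes the proof.
\end{proof}

It suffices to prove Theorem~\ref{thm:count} along subsequences on which either $l\ge1.7^n$ or $l<1.7^n$. In the first case $v=0$, and the theorem follows from Lemma~\ref{lem:first}(b) because $(4/\pi)^2<1.7$. Until the end of Subsection~\ref{sec:count} we therefore assume that
\begin{equation}\label{Tbig}
T\ge1.1^n .
\end{equation}

\subsection{Truncation}

Fix $m\ge1$. Put $f(y)=\sqrt2\cos y$ and
\[
P_0(t)=\prod_{i\le m}f(tX_i),\qquad A(t)=\prod_{i>m}f(tX_i),
\]
so that $F=2^{n/2}P_0A$. For $1\le i\le m$, let $P_i$ be $P_0$ with its $i$th cosine replaced by a sine.

Let $g$ be a real function with $\hat g\in C_c^\infty(\R)$ and $\|g\|_2=1$. Under $\tP$, the weights $X_1,\dots,X_m$ have density $\tilde\rho=g^2$, the others have density $\rho$, and all are independent. The Fourier transform of $\tilde\rho$ has compact support. By approximating $\sqrt\rho$ in $L^2$, we can make the total variation distance between $\PR$ and $\tP$ as small as we like, uniformly in $n$. Functions of $A$ have the same law under both measures.

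Fix $K\ge2$. For a frequency scale $\Theta\in[T,lT]$, let $J=[\Theta/K,K\Theta]$. Put $\omega=e^{(\log n)^2}$ and $B=\max(T\omega,\Theta/\omega)$. On $J$ we decompose $A=G+R+S$ as follows. If $\Theta\ge1.55^n$, then $G=A$ and $R=S=0$. If $\Theta<1.55^n$, then
\begin{align*}
G(t)&=A(t)\,\I\bigl(t\notin\cE,\ (4/3)^n\le A(t)^2\le\Theta/\omega\bigr),\\
S(t)&=A(t)\,\I\bigl(t\in\cE\text{ or }A(t)^2>B\bigr),
\end{align*}
and $R=A-G-S$. For $0\le i\le m$ define
\[
Y_i[h;G]=(p\Theta)^{-1/2}\int_Jh(t)P_i(t)G(t)\,dt,
\]
and likewise with $A$, $R$ or $S$ in place of $G$. Here $h$ always denotes a deterministic real function that vanishes outside $J$ and is bounded by a fixed constant. It may depend on $n$. Constants may depend on this bound and on $m$, $g$ and $K$, but all estimates are uniform in $\Theta$.

The threshold comes from the function
\[
\mathfrak m(z)=\EX|f(\theta)|^{2+2z}=\frac{2^{1+z}\,\Gamma(z+3/2)}{\sqrt\pi\,\Gamma(z+2)} .
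\]
The values of the digamma and trigamma functions at $3/2$ and $2$ give
\begin{equation}\label{mz}
\log\mathfrak m(z)=\beta z+\tfrac12\varsigma^2z^2+O(|z|^3),\qquad\beta=\log\frac e2,\quad\varsigma^2=\frac{\pi^2}3-3 .
\end{equation}
On the other hand, the definition of $\kappa_n$ gives
\begin{equation}\label{logT}
\log T=n\beta-\kappa_n\sqrt n+O(\log n).
\end{equation}

\begin{lemma}\label{lem:pairs}
Let $d\in\{1,2\}$, let $t$ be generic for $u$, and let all $t_i$ and $t_i+u_i$ lie in $J$.
\begin{enumerate}
\item[(a)] $\EX\prod_{i\le d}|A(t_i)A(t_i+u_i)|\le C\exp\bigl(-cn\sum_i\min(u_i^2,1)\bigr)$.
\item[(b)] If $\Theta=T$ and $u=x/\sqrt n$ with $x\in\R^d$ fixed, then, uniformly in $t$,
\[
\EX\prod_{i\le d}G(t_i)G(t_i+u_i)\to v^de^{-|x|^2/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M(y)=\EX|f(\theta)f(\theta+y)|=\EX|\cos y+\cos\theta|$. The function $z\mapsto\EX|z+\cos\theta|$ is even and convex, and equals $2/\pi$ at $0$ and $1$ at $1$. Hence
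\[
M(y)\le1-(1-2/\pi)(1-|\cos y|)\le1-\tfrac16\sin^2y .
\]
By Lemma~\ref{lem:equi}, each of the $n-m$ weights contributes a factor
\[
\EX\prod_iM(u_iX)+O(n^{-2})\le1-\frac1{12d}\sum_i(1-\rhat(2u_i))+O(n^{-2}).
\]
The claim follows from \eqref{rhobd}.

(b) Consider any sequence of admissible $t$, and let $\Pi=\prod_iA(t_i)A(t_i+u_i)$. Since $\EX f(\theta)f(\theta+y)=\cos y$, Lemma~\ref{lem:equi} gives
\begin{equation}\label{signed}
\EX\,\Pi=\Bigl(\EX\prod_i\cos(u_iX)+O(n^{-2})\Bigr)^{n-m}\to e^{-|x|^2/2}.
\end{equation}
If $T\ge1.55^n$ along a subsequence, then $v=1$ by \eqref{logT}, and \eqref{signed} proves the claim along that subsequence. So assume $T<1.55^n$.

For real $|z|\le1$, let $f_z=|f|^{1+2\ii z}$, with Fourier coefficients $c_k(z)$. These functions are even and uniformly Lipschitz, and $f_z'\to f_0'$ in $L^2$ as $z\to0$. The function $M_{z,z'}(y)=\EX f_z(\theta)f_{z'}(\theta+y)$ satisfies $M_{z,z'}(0)=\mathfrak m(\ii(z+z'))$ and
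\[
M_{z,z'}(0)-M_{z,z'}(y)=\sum_kc_k(z)c_k(z')(1-\cos ky).
\]
The right side is $O(y^2)$ uniformly. It equals $(\frac12+o(1))y^2$ as $(y,z,z')\to0$, because $\sum_kk^2c_k(0)^2=\EX f'(\theta)^2=1$. Take $z_i=\zeta_i/\sqrt n$ and $z_i'=\zeta_i'/\sqrt n$ with $\zeta_i,\zeta_i'$ fixed. Lemma~\ref{lem:equi} and dominated convergence, with $\EX X^2=1$, give
\begin{equation}\label{onefactor}
\EX\prod_if_{z_i}(t_iX)f_{z_i'}((t_i+u_i)X)=\prod_i\mathfrak m(\ii(z_i+z_i'))-\frac{|x|^2}{2n}+o(1/n).
\end{equation}
Let $L_i=(\log A(t_i)^2-n\beta)/\sqrt n$, and define $L_i'$ in the same way from $A(t_i+u_i)$. Raising \eqref{onefactor} to the power $n-m$ and using \eqref{mz}, we obtain
\[
\EX\Bigl[|\Pi|\,e^{\ii\sum_i(\zeta_iL_i+\zeta_i'L_i')}\Bigr]\to e^{-|x|^2/2}\,e^{-\varsigma^2\sum_i(\zeta_i+\zeta_i')^2/2}.
\]
In particular $\EX|\Pi|\to e^{-|x|^2/2}$. Together with \eqref{signed}, this shows that $|\Pi|-\Pi\to0$ in $L^1$. Moreover, under the probability measure proportional to $|\Pi|\,d\PR$, the vector $(L_i,L_i')_{i\le d}$ converges in law to $(\varsigma N_i,\varsigma N_i)_{i\le d}$, with independent standard normals $N_i$.

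The truncation restricts each $L_i$ and $L_i'$ to an interval. Its left end tends to $-\infty$ because $4/3<e/2$, and its right end tends to $-\kappa$ by \eqref{logT}. The probability of this event under the weighted measure tends to $\Phi(-\kappa/\varsigma)^d=v^d$.
\end{proof}

Next we show that $R$ and $S$ are negligible.

\begin{lemma}\label{lem:rest}
Let $\eta(\Theta)=n^{-1/10}$ if $\Theta<T\omega^2$, and $\eta(\Theta)=n^{-10}$ otherwise. Then
\begin{enumerate}
\item[(a)] $(pT)^{-1/2}\,(T/\Theta)\,\EX\int_J|S(t)|\,dt\le n^{-10}$;
\item[(b)] $\tE\,Y_0[h;R]^2\le C\eta(\Theta)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The moment $\EX A(t)^2=(1+\rhat(2t))^{n-m}$ is at most $e^{o(n)}$ on $J$, and at most $2$ outside $\cE$. Hence
\[
\EX\int_J|S|\le n^Ce^{o(n)}+2K\Theta(T\omega)^{-1/2}.
\]
The left side of (a) is thus at most $e^{o(n)}T^{-1/2}+C(p\omega)^{-1/2}$, which suffices by \eqref{Tbig}.

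For (b) we first bound $\gamma=\sup_{t\in J}\EX R(t)^2$. If $R(t)\ne0$, then $R(t)=A(t)$, $t\notin\cE$, and either $A(t)^2<(4/3)^n$ or $\Theta/\omega<A(t)^2\le B$. For small fixed $z>0$, the first case contributes at most
\[
(4/3)^{nz}\,\EX|A(t)|^{2-2z}\le C\bigl((4/3)^z\,\mathfrak m(-z)+o(1)\bigr)^n\le e^{-cn},
\]
by \eqref{mz} and $4/3<e/2$.

The second case occurs only if $\Theta<T\omega^2$, and it confines $\log A(t)^2$ to an interval of length at most $2(\log n)^2$. Under the probability measure proportional to $A(t)^2d\PR$, this logarithm is a sum of $n-m$ i.i.d.\ terms. As $t\to\infty$, their law converges to one that charges both $(-\infty,-2)$ and $(0,\infty)$. So each term lies in any unit interval with probability at most $1-c$. By the Kolmogorov--Rogozin inequality \cite{Rog}, a sum of $n-m$ such terms lies in any unit interval with probability at most $C/\sqrt n$. The second case therefore contributes at most $C(\log n)^2/\sqrt n$. We conclude that $\gamma\le\eta(\Theta)^4$.

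Since $\tilde\rho$ has a compactly supported Fourier transform, $\tE P_0(t)P_0(t+u)=0$ for $t,t+u\in J$ unless $|u|\le n$. If $t$ is generic for $u$, then $\EX|R(t)R(t+u)|$ is bounded both by $\gamma$ and as in Lemma~\ref{lem:pairs}(a), hence by the geometric mean of the two bounds. Otherwise it is at most $2$. Using \eqref{nongen}, we get
\[
\tE\,Y_0[h;R]^2\le\frac C{p\Theta}\Bigl(\Theta\sqrt\gamma\int_{-n}^ne^{-cn\min(u^2,1)}du+n^C\Bigr)\le C\eta(\Theta)^2.\qedhere
\]
\end{proof}

\subsection{Fourth Moments}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:wick}
Let $Z_j=Y_{i_j}[h_j;G]$ for $j=1,\dots,4$. Then $|\tE Z_1Z_2Z_3Z_4|\le C$. If $\Theta=T$, then
\[
\tE Z_1Z_2=c_{12}+o(1),\qquad\tE Z_1Z_2Z_3Z_4=c_{12}c_{34}+c_{13}c_{24}+c_{14}c_{23}+o(1),
\]
where
\begin{equation}\label{cov}
c_{jk}=\I(i_j=i_k)\,\frac v{p\sqrt n\,T}\iint h_j(t)\,h_k(t+x/\sqrt n)\,e^{-x^2/2}\,dx\,dt .
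\end{equation}
\end{lemma}

\begin{proof}
By independence,
\begin{equation}\label{four}
\tE\prod_jZ_j=\frac1{(p\Theta)^2}\int_{J^4}\prod_jh_j(t_j)\ \tE\Bigl[\prod_jP_{i_j}(t_j)\Bigr]\,\EX\Bigl[\prod_jG(t_j)\Bigr]\,dt .
\end{equation}

\emph{Step 1: thin sets.} For all $t\in J^4$ we have $\EX\prod_j|G(t_j)|\le2\Theta/\omega$. If $\Theta<1.55^n$, this follows from $G^2\le\Theta/\omega$ and $\EX G^2\le2$. If $\Theta\ge1.55^n$, it follows from H\"older's inequality and $\EX A(t_j)^4=(3/2+o(1))^n$. Call a subset of $J^4$ \emph{thin} if its measure is at most $n^C\Theta$. A thin set contributes at most $n^C/\omega=o(1)$ to \eqref{four}.

\emph{Step 2: resonances.} A nonzero vector $k\in\{0,\pm1\}^4$ is a \emph{resonance} of $t\in J^4$ if $|k\cdot t|\le n$. It is \emph{full} if it has no zero entry. Expanding the factors that contain $X_1$ into exponentials, we see that the integrand of \eqref{four} vanishes unless $t$ has a full resonance $\varepsilon$. Call $t$ \emph{paired} if its coordinates split into two pairs, each with difference at most $2n$ in modulus.

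Since all $t_j>2n$, a nonzero $k\in\{0,\pm1\}^4$ with $|k\cdot t|\le2n$ has entries of both signs. Therefore $t$ is paired whenever
\begin{equation}\label{split}
\varepsilon=k+k',\quad k,k'\ne0\text{ have disjoint supports},\quad|k\cdot t|,|k'\cdot t|\le2n .
\end{equation}
If $t$ is unpaired and has a full resonance $\varepsilon$, this has two consequences.
\begin{enumerate}
\item[(i)] The only full resonances are $\pm\varepsilon$. Another one, $\varepsilon'$, would give \eqref{split} with the vectors $(\varepsilon\pm\varepsilon')/2$.
\item[(ii)] If the resonances span a plane, they are exactly $\pm\varepsilon$ and $\pm k$, for some $k$ with at least two nonzero entries. To see this, let $k\ne\pm\varepsilon$ be a resonance. It has a zero entry by (i). The products $\varepsilon_jk_j$ also take both values $\pm1$, since otherwise $k$ or $-k$ would be part of a splitting \eqref{split}. So if $x\varepsilon+yk\in\{0,\pm1\}^4$, then $x-y$, $x$ and $x+y$ all lie in $\{0,\pm1\}$. This forces $y=0$ or $(x,y)=(0,\pm1)$.
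\end{enumerate}

\emph{Step 3: unpaired frequencies when $\Theta\ge1.55^n$.} Here $G=A$, and
\[
\EX\prod_jf(t_jX)=\frac14\sum_{\varepsilon'\in\{\pm1\}^4}\rhat(\varepsilon'\cdot t)=\frac12\bigl(\rhat(\varepsilon\cdot t)+o(1)\bigr)
\]
by (i). The error term is $O(n^{-20})$ unless $\varepsilon'\cdot t\in\cR$ for some $\varepsilon'\ne\pm\varepsilon$. Since also $|\varepsilon\cdot t|\le n$, this exceptional set has measure at most $n^C\Theta^2$. By \eqref{rhobd}, the unpaired frequencies contribute at most
\[
\frac{C}{(p\Theta)^2}\Bigl(\Theta^32^{-n}n^{-1/2}+n^C\Theta^2(\tfrac12+o(1))^n\Bigr)\le\frac{C\Theta}{lT}+o(1).
\]
This is bounded, and it tends to zero if $\Theta=T$.

\emph{Step 4: unpaired frequencies when $\Theta<1.55^n$.} The lower cutoff gives $|G|\le(3/4)^{n/2}A^2$. Hence
\[
\EX\prod_j|G(t_j)|\le\Bigl(\frac9{16}\Bigr)^n\Bigl(\EX\prod_j(1+\cos2t_jX)\Bigr)^{n-m},
\]
and
\[
\EX\prod_j(1+\cos2t_jX)=\sum_{k\in\{0,\pm1\}^4}2^{-|k|_1}\rhat(2k\cdot t)\le1+\sum_{k\text{ resonance}}2^{-|k|_1}+o(1).
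\]
We distinguish three cases according to the span of the resonances.

If it is a line, the right side is $9/8+o(1)$. These $t$ have measure at most $Cn\Theta^3$, so they contribute at most $n^C\Theta(81/128+o(1))^n$. This tends to zero because $1.55\cdot81<128$.

If it is a plane, then by (ii) the right side is at most $1+\frac18+\frac12+o(1)=\frac{13}8+o(1)$. These $t$ have measure at most $Cn^2\Theta^2$, so they contribute at most $n^C(117/128+o(1))^n$.

The $t$ with three linearly independent resonances form a thin set.

\emph{Step 5: paired frequencies.} Consider the pairing $\{1,2\},\{3,4\}$, and rename the four frequencies $t_1,t_1+u_1,t_2,t_2+u_2$, where $|u_i|\le2n$. Discard the set where $|t_1-t_2|\le10n$ or $t$ is not generic for $u$. It is thin by \eqref{nongen}, and it contains the intersections with the other two pairings.

Substitute $u=x/\sqrt n$. The prefactor in \eqref{four} becomes $(p\sqrt n\,\Theta)^{-2}$, where $p\sqrt n$ is a constant. By Lemma~\ref{lem:pairs}(a), the integrand is at most $Ce^{-c|x|^2}$ when $\max_i|x_i|\le\sqrt n$, and the remaining $x$ contribute at most $n^Ce^{-cn}$. This proves the first assertion.

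Now let $\Theta=T$ and fix $x$. For each $k\le m$, consider the two factors containing $X_k$ with frequencies $t_i$ and $t_i+u_i$. Their product is the sum of a term of frequency $2t_i+u_i$ and a slow term. The slow term is $\cos(u_iX_k)$ if both factors are cosines or both are sines, and $\pm\sin(u_iX_k)$ otherwise. Since $|t_1-t_2|>10n$, only the product of the two slow terms can have nonzero expectation under $\tP$. Thus $\tE\prod_jP_{i_j}$ tends to $\I(i_1=i_2)\I(i_3=i_4)$, uniformly in $t$.

By Lemma~\ref{lem:pairs}(b) and dominated convergence, this pairing contributes $c_{12}c_{34}+o(1)$. Here we used that, for each $x$, the discarded $t$ have measure $o(T^2)$. The other two pairings are treated in the same way.

\emph{Step 6: the second moment.} Only frequencies $t,t+u$ with $|u|\le n$ contribute to $\tE Z_1Z_2$. Those for which $t$ is not generic for $u$ have measure at most $n^C$ and contribute at most $e^{o(n)}/T$. The others give $c_{12}+o(1)$, by the argument of Step 5 with $d=1$.
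\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}\label{sec:count}

\subsubsection{Normal approximation}
Let $\varphi$ be real, with $\hat\varphi$ smooth and supported in $\{1/K\le|y|\le K\}$. We claim that $W(\varphi)$ converges in law to a centered normal of variance
\[
\mathcal V(\varphi)=v\int\bigl(\varphi(x)^2+\I(\alpha=0)\,\varphi(x)\varphi(-x)\bigr)\,dx .
\]
Take $\Theta=T$. By \eqref{rep}, $W(\varphi)=Y_0[h_\varphi;A]$. By Lemma~\ref{lem:rest}, its difference from $Z=Y_0[h_\varphi;G]$ tends to zero in $\tP$-probability. For $1\le i\le m$, put
\[
U_i=Y_i[(T/t)h_\varphi;G],\qquad V_i=Y_i[(t/T)h_\varphi;G].
\]
The function $G$ does not depend on $X_1,\dots,X_m$. Writing $\partial_i=\partial/\partial X_i$, we have $\partial_iP_i=tP_0$ and $\partial_iP_0=-tP_i$. Therefore
\[
\partial_iU_i=TZ,\qquad\partial_iZ=-TV_i .
\]
Integration by parts in $X_i$ gives, for real $\lambda$,
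\begin{equation}\label{ibp}
\tE\bigl[Ze^{\ii\lambda Z}\bigr]=\ii\lambda\,\tE\bigl[U_iV_ie^{\ii\lambda Z}\bigr]-\frac1T\,\tE\Bigl[U_ie^{\ii\lambda Z}\frac{\tilde\rho'(X_i)}{\tilde\rho(X_i)}\Bigr].
\end{equation}
The last term is at most $2T^{-1}\|g'\|_2(\tE U_i^2)^{1/2}=O(1/T)$ in modulus.

We compute \eqref{cov} for the pair $U_i,V_i$. With $y=t/T$ and $x$ fixed,
\[
2\pi^2h_\varphi(t)h_\varphi(t+x/\sqrt n)=|\hat\varphi(y)|^2\cos(\alpha x)+\operatorname{Re}\bigl(\hat\varphi(y)^2e^{-2\ii aTy-\ii\alpha x}\bigr)+o(1).
\]
Since $\int e^{-\ii\alpha x-x^2/2}dx=2\pi p\sqrt n$, the quantity \eqref{cov} equals
\[
\frac v\pi\int_0^\infty\Bigl(|\hat\varphi(y)|^2+\operatorname{Re}\bigl(\hat\varphi(y)^2e^{-2\ii aTy}\bigr)\Bigr)dy+o(1).
\]
This tends to $\mathcal V(\varphi)$, by Plancherel's theorem and, if $\alpha>0$, the Riemann--Lebesgue lemma.

Lemma~\ref{lem:wick} now gives $\tE U_iV_i\to\mathcal V(\varphi)$ and $\tE U_iV_iU_jV_j\to\mathcal V(\varphi)^2$ for $i\ne j$. It also gives $\limsup_n\tE U_i^2V_i^2\le C_\varphi^2$, where $C_\varphi$ depends on neither $m$ nor $g$, because \eqref{cov} does not. Consequently
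\[
\limsup_{n\to\infty}\tE\Bigl(\frac1m\sum_{i=1}^mU_iV_i-\mathcal V(\varphi)\Bigr)^2\le\frac{C_\varphi^2}m .
\]
Averaging \eqref{ibp} over $i$, we see that $\psi(\lambda)=\tE e^{\ii\lambda Z}$ satisfies
\[
|\psi'(\lambda)+\lambda\mathcal V(\varphi)\psi(\lambda)|\le C_\varphi|\lambda|m^{-1/2}+o(1),
\]
locally uniformly in $\lambda$. Integrating this inequality and returning to $\PR$, we obtain
\[
\limsup_{n\to\infty}\bigl|\EX e^{\ii\lambda W(\varphi)}-e^{-\lambda^2\mathcal V(\varphi)/2}\bigr|\le C_\varphi\lambda^2m^{-1/2}+m\|\rho-\tilde\rho\|_1 .
\]
Letting first $\tilde\rho\to\rho$ and then $m\to\infty$ proves the claim.

As $K$ varies, the functions $\varphi$ just considered are dense in real $L^2$, and $\mathcal V$ is continuous on this space. Let $\varphi_0$ be a step function supported in $[0,2]$. Lemma~\ref{lem:second} and \eqref{Tbig} give
\[
\limsup_{n\to\infty}\EX\bigl(W(\varphi_0)-W(\varphi)\bigr)^2\le C\|\varphi_0-\varphi\|_2^2 ,
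\]
with $C$ depending only on $\rho$ and $\alpha$. Hence $W(\varphi_0)$ is asymptotically normal with variance $\mathcal V(\varphi_0)=v\|\varphi_0\|_2^2$. By the Cram\'er--Wold device, the finite-dimensional distributions of $W$ converge as claimed.

\subsubsection{Tightness}
We have $W(s)=\cI[h_s]$, where
\[
h_s(t)=\frac T{\pi t}\bigl(\sin(ta+ts/T)-\sin(ta)\bigr).
\]
Note that $h_0=0$, $|h_s(t)|\le T/t$ and $|\partial_sh_s(t)|\le1$.

Divide $[0,2]$ into $\lceil l^{2/3}\rceil$ equal steps. The count $\mu([a,a+s/T])$ increases with $s$, and $\|D\|_\infty=O_P(lT)$ by Lemma~\ref{lem:first}(a). So if $s$ lies between neighboring grid points $s'<s''$, then
\[
W(s')-O_P(l^{-1/6})\le W(s)\le W(s'')+O_P(l^{-1/6}),
\]
uniformly in $s$. It therefore suffices to control the oscillation of $W$ on the grid.

Fix $j_0\ge0$, and let $j_1$ be the least integer with $2^{j_1}\ge l^{3/4}$. Split the integral $\cI[h_s]$ into the part $W^{\rm low}$ from $t\le2^{j_0}T$, the parts $W^j$ from $2^jT<t\le2^{j+1}T$ for $j_0\le j<j_1$, and the rest $W^{\rm high}$.

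By Lemma~\ref{lem:second}, $\EX W^{\rm high}(s)^2\le Cl^{-3/4}$. Hence the maximum of $|W^{\rm high}|$ over the grid tends to zero in probability. The same lemma gives $\EX\int_0^2(\partial_sW^{\rm low})^2ds\le C2^{j_0}$. So the H\"older norm of $W^{\rm low}$ of exponent $1/2$ is bounded in probability.

For $W^j$ we work under $\tP$, with $m=1$, $K=2$ and $\Theta=2^jT\le lT$. With $h_s$ restricted to $(\Theta,2\Theta]$,
\[
W^j(s)=2^{-j/2}\,Y_0[2^jh_s;A],\qquad\partial_sW^j(s)=2^{j/2}\,Y_0[\partial_sh_s;A],
\]
and both $2^jh_s$ and $\partial_sh_s$ are bounded by one. Write $W^j=W_G^j+W_R^j+W_S^j$ according to $A=G+R+S$. A $C^1$ function $y$ on $[0,2]$ with $y(0)=0$ satisfies $\sup|y|^k\le k\int|y|^{k-1}|y'|$. Combining this with H\"older's inequality and Lemmas~\ref{lem:wick} and~\ref{lem:rest}(b), we get
\[
\tE\sup_s|W_G^j|^4\le C2^{-j},\qquad\tE\sup_s|W_R^j|^2\le C\eta(2^jT)^2 .
\]
Lemma~\ref{lem:rest}(a) gives $\tE\sup_s|W_S^j|\le Cn^{-10}$. There are $O(n)$ values of $j$, and $O((\log n)^2)$ of them satisfy $2^j<\omega^2$. Therefore
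\[
\tE\sum_{j_0\le j<j_1}\sup_s|W^j(s)|\le C2^{-j_0/4}+o(1).
\]
Altogether, for every $\lambda>0$,
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\PR\Bigl(\sup_{|s-s'|\le\delta}|W(s)-W(s')|>\lambda\Bigr)\le C\lambda^{-1}2^{-j_0/4}+\|\rho-\tilde\rho\|_1 .
\]
Letting first $j_0\to\infty$ and then $\tilde\rho\to\rho$ shows that the left side is zero. This proves tightness, and with it Theorem~\ref{thm:count}.\qed

\subsection{From Counts to Levels}\label{sec:levels}

Assume the hypotheses of Theorem~\ref{thm:window}. Since $l=o(2^n)$, we have $1/T=o(\sqrt n)$. Lemma~\ref{lem:first}(a) then gives $D=lT(1+o_P(1))$ uniformly on $[a,a+2/T]$. With Theorem~\ref{thm:count}, this yields $\mu([a,a+s/T])/l=s+o_P(1)$ uniformly in $s\in[0,2]$. Hence, with probability tending to one, the numbers $s_j=T(\sqrt nE_{r+j}-a)$ are defined for $1\le j\le l$, and
\begin{equation}\label{sj}
\max_{j\le l}|s_j-j/l|=o_P(1).
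\end{equation}
Since $\mu([a,a+s_j/T])=j$, we have
\[
\frac{\widehat E_j-j}{\sqrt l}=-W(s_j)=-W(j/l)+o_P(1),
\]
uniformly in $j\le l$. This proves the first assertion of Theorem~\ref{thm:window}.

We turn to Theorem~\ref{thm:main}. Let $\Delta_n$ be the Prokhorov distance in $C[0,1]$ between the law of the path in Theorem~\ref{thm:window} and that of the same path built from the sums $w_1+\dots+w_j$. Strassen's theorem \cite{Str} identifies the Prokhorov distance with the least Ky Fan distance over all couplings. So (a) holds if and only if $\Delta_n\to0$.

Assume (b). Every subsequence has a further subsequence on which $l$ is constant or tends to infinity. In the first case, \eqref{old} and Lemma~\ref{lem:first}(a) give $\widehat E_j=(1+o_P(1))(E_{r+j}-\alpha)/\xi_n$, and $\Delta_n\to0$ by \eqref{old}. In the second case both paths converge to standard Brownian motion, by what we just proved and by Donsker's theorem. Hence (a) holds.

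If (b) fails, then $\kappa_n\to\kappa>-\infty$ along a subsequence, on which necessarily $l\to\infty$. The two paths then have different limits, because $v<1$. Hence (a) fails.

The convergence $\hat\xi_n/\xi_n\to1$ is contained in Lemma~\ref{lem:first}(a). Finally, $\|D'\|_\infty\le Cn^22^n$ by \eqref{unfold}, and $s_l=O_P(1)$ by \eqref{old} and \eqref{sj}, applied along subsequences. Therefore
\begin{equation}\label{linear}
\max_{1\le j\le l}\Bigl|\widehat E_j-\frac{E_{r+j}-\alpha}{\hat\xi_n}\Bigr|=O_P\bigl(n^22^nT^{-2}\bigr)=O_P\bigl(n^3l^22^{-n}\bigr).
\end{equation}
For $l\le(3/2)^n$ this is $o_P(\sqrt l)$, because $(3/2)^{3/2}<2$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Overlap Estimates}

It remains to prove the last assertion of Theorem~\ref{thm:window}. Fix $s\in(1,2)$ and let $I=[a,a+s/T]$. By \eqref{sj}, for every half-line $\mathcal H$,
\begin{equation}\label{olap}
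\PR(Q_{ij}\in\mathcal H)\le\frac1{l(l-1)}\sum_{\substack{\bss\ne\bss'\\ \bss\cdot\bss'/\sqrt n\in\mathcal H}}\PR\bigl(H(\bss)\in I,\ H(\bss')\in I\bigr)+o(1).
\end{equation}
Pairs with $\bss'=-\bss$ contribute nothing. If $\bss$ and $\bss'$ differ in $k$ places, $0<k<n$, then $(H(\bss),H(\bss'))$ has density $\frac12\rho_{n-k}(\frac{x+y}2)\rho_k(\frac{x-y}2)$, where $\rho_k$ is the $k$-fold convolution of $\rho$. Since $\rhat\in L^{n_0}$, the local limit theorem \cite[\S XV.5]{Fel} applies: $\sqrt k\rho_k(\sqrt k\,\cdot)$ converges uniformly to the standard normal density, and $\rho_k\le C/\sqrt k$ for $k\ge n_0$.

For $|n-2k|\le M\sqrt n$ with $M$ fixed, the probability in \eqref{olap} is therefore $(1+o(1))s^2l^24^{-n}$. For $n_0\le k\le n-n_0$ it is at most $Cl^24^{-n}n/\sqrt{k(n-k)}$. By binomial tail bounds, the terms in this range with $|n-2k|>M\sqrt n$ contribute at most $CM^{-2}+o(1)$ to the right side of \eqref{olap}.

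At most $Cn^{n_0}2^n$ pairs remain. For each of them, we bound the longer convolution by $C/\sqrt n$ and apply H\"older's inequality to the shorter one. This bounds the probability by $Cl2^{-n}\min(1,T^{-\epsilon/(1+\epsilon)})$. Their total contribution tends to zero, since $lT=2^np$ forces $l$ or $T$ to be exponentially large.

Applying the central limit theorem to $\bss\cdot\bss'$ and letting $M\to\infty$, we find that $\limsup_n\PR(Q_{ij}\in\mathcal H)$ is at most $s^2$ times the standard normal measure of $\mathcal H$. Letting $s\to1$, for both $\mathcal H$ and its complement, completes the proof.\qed

\section{Proof of Theorem~\ref{thm:var}}

By Plancherel's theorem,
\begin{equation}\label{planch}
\Sigma_n(b)^2=\frac4{\pi\sqrt n}\int_0^\infty(1-\chi(t/n))^2F(t)^2\,\frac{\sin^2(\delta t/2)}{t^2}\,dt .
\end{equation}
Let $\tau=\log(2/b)$, so that $\delta=e^{-\tau n}$, and put
\[
\Lambda(q)=\log\EX|2\cos\theta|^q=\log\frac{\Gamma(q+1)}{\Gamma(q/2+1)^2},\qquad I(q)=q\Lambda'(q)-\Lambda(q).
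\]
The function $I$ is strictly increasing for $q>0$, with $I(1)=\log(\pi/e)$ and $I(2)=\log(e/2)$. Now $\log\Psi(b)$ is the minimum over $[1,2]$ of $(\Lambda(q)+\tau)/q-\tau$, whose derivative is $(I(q)-\tau)/q^2$. The unique minimizer is $q=2$ if $b\le4/e$, it is $q=1$ if $b\ge2e/\pi$, and otherwise it solves $I(q)=\tau$. This gives the stated properties of $\Psi$. In all three cases the minimizer satisfies
\begin{equation}\label{dual}
2\log\Psi(b)=2\Lambda'(q)-I(q)-\max(\tau,I(q)).
\end{equation}

\subsection{Upper Bound}

Fix any $q\in(1,2]$, and let $y(t)=F(t)\min(\delta,1/t)$ for $t\ge n$. Uniformly in $t\ge n$, both $\EX|F|^q$ and $\EX|F|^{q-1}|F'|$ are at most $e^{n\Lambda(q)+o(n)}$. For the second we use the product rule and $\EX|X|<\infty$. Hence
\[
M=\int_n^\infty\bigl(|y|^q+q|y|^{q-1}|y'|\bigr)\,dt\quad\text{satisfies}\quad\EX M\le e^{n\Lambda(q)+o(n)}\delta^{q-1}.
\]
Since $y$ vanishes at infinity, $\sup|y|^q\le M$. So $\int y^2\le\sup|y|^{2-q}\int|y|^q\le M^{2/q}$. By \eqref{planch} and Markov's inequality,
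\[
\frac1n\log\Sigma_n(b)\le\frac{\Lambda(q)+\tau}q-\tau+o_P(1).
\]
Taking the infimum over $q$ gives the upper bound.

\subsection{Lower Bound}

Let $q$ be the minimizer, and write $\Lambda,\Lambda',I$ for the values at $q$. Fix $\eta>0$, put $\Theta=e^{n(\max(\tau,I)+3\eta)}$, and let
\[
J=\{t\in[\Theta,2\Theta]\setminus\cE:\ |\sin(\delta t/2)|\ge1/2\}.
\]
Since $\delta\Theta\to\infty$, we have $|J|\ge\Theta/2$. Define
\[
\zeta(t)=e^{-n\Lambda}|F(t)|^q\,\I\bigl(\bigl|\log|F(t)|-n\Lambda'\bigr|\le\eta n\bigr).
\]
By Lemma~\ref{lem:equi}, $\EX|F(t)|^q=(1+o(1))e^{n\Lambda}$ uniformly on $J$. Chernoff's bound, with exponents slightly above and below $q$, shows that the indicator removes an exponentially small fraction of this moment. Thus $\EX\zeta(t)\to1$ uniformly on $J$.

If $(t,t')\in J^2$ is generic for $0$, Lemma~\ref{lem:equi} gives $\EX\zeta(t)\zeta(t')\le1+o(1)$. The other pairs have measure at most $n^C\Theta$ by \eqref{nongen}. Since $\zeta\le e^{n(I+2\eta)}$, they contribute at most $n^C\Theta e^{n(I+2\eta)}=o(\Theta^2)$ to $\EX(\int_J\zeta)^2$. By Chebyshev's inequality, $\int_J\zeta\ge\Theta/4$ with probability tending to one.

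Finally, $F^2\ge\zeta\,e^{n\Lambda+n(2-q)(\Lambda'-\eta)}\ge\zeta\,e^{n(2\Lambda'-I-\eta)}$. By \eqref{planch} and \eqref{dual}, with probability tending to one,
\[
\Sigma_n(b)^2\ge\frac c{\sqrt n\,\Theta}\,e^{n(2\Lambda'-I-\eta)}=\frac c{\sqrt n}\,\Psi(b)^{2n}e^{-4\eta n}.
\]
Since $\eta$ is arbitrary, the theorem follows.\qed

\section{Generalizations and open problems}

\subsection{Other Models}

As observed in \cite{BCMN1}, a change of spin variables turns $H$ into the energy of the one-dimensional Edwards--Anderson model with one boundary spin fixed. Our theorems therefore also describe the levels of that chain above $\alpha\sqrt n$, for fixed $\alpha\ge0$ and couplings satisfying \eqref{dist}. The proofs rely on the product form of $F$. We do not know the range of the local REM property for multi-way partitioning, for the Sherrington--Kirkpatrick model, or for the \npp\ at energies that grow with $n$.

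\subsection{Beyond the Threshold}

For $4/e<b<2e/\pi$, the proof of Theorem~\ref{thm:var} suggests that the fluctuations at a fixed energy are carried by the highest peaks of $F$. It is natural to expect a stable limit law, with index equal to the minimizing $q\in(1,2)$. We have not proved this.

\begin{thebibliography}{99}

\bibitem{BFM} H.~Bauke, S.~Franz and S.~Mertens, \emph{Number partitioning as a random energy model}, J. Stat. Mech. (2004), P04003.

\bibitem{BGK} G.~Ben Arous, V.~Gayrard and A.~Kuptsov, \emph{A new REM conjecture}, arXiv:math/0612373.

\bibitem{Berry} M.~V. Berry, \emph{Semiclassical theory of spectral rigidity}, Proc. Roy. Soc. London Ser. A \textbf{400} (1985), 229--251.

\bibitem{BCMN1} C.~Borgs, J.~Chayes, S.~Mertens and C.~Nair, \emph{Proof of the local REM conjecture for number partitioning I: Constant energy scales}, Random Structures Algorithms \textbf{34} (2009), 217--240.

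\bibitem{BCMN2} C.~Borgs, J.~Chayes, S.~Mertens and C.~Nair, \emph{Proof of the local REM conjecture for number partitioning II: Growing energy scales}, Random Structures Algorithms \textbf{34} (2009), 241--284.

\bibitem{BCP} C.~Borgs, J.~Chayes and B.~Pittel, \emph{Phase transition and finite-size scaling for the integer partitioning problem}, Random Structures Algorithms \textbf{19} (2001), 247--288.

\bibitem{BK} A.~Bovier and I.~Kurkova, \emph{Local energy statistics in disordered systems: a proof of the local REM conjecture}, Comm. Math. Phys. \textbf{263} (2006), 513--533.

\bibitem{BKL} A.~Bovier, I.~Kurkova and M.~L\"owe, \emph{Fluctuations of the free energy in the REM and the $p$-spin SK models}, Ann. Probab. \textbf{30} (2002), 605--651.

\bibitem{CF} F.~Concetti and S.~Franchini, \emph{REM universality for linear random energy}, arXiv:2604.06122.

\bibitem{CMM} F.~D. Cunden, A.~Maltsev and F.~Mezzadri, \emph{Density and spacings for the energy levels of quadratic Fermi operators}, arXiv:1609.09777.

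\bibitem{Der} B.~Derrida, \emph{Random-energy model: An exactly solvable model of disordered systems}, Phys. Rev. B \textbf{24} (1981), 2613--2626.

\bibitem{Fel} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{MMF} O.~Martin, S.~N. Majumdar and L.~Foini, \emph{Airy distribution of the quenched spectral form factor in non-interacting fermions}, arXiv:2610.41393.

\bibitem{Mec} E.~Meckes, \emph{On the approximate normality of eigenfunctions of the Laplacian}, arXiv:0705.1342.

\bibitem{Mer} S.~Mertens, \emph{Random costs in combinatorial optimization}, Phys. Rev. Lett. \textbf{84} (2000), 1347--1350.

\bibitem{NO} D.~Nualart and S.~Ortiz-Latorre, \emph{Central limit theorems for multiple stochastic integrals and Malliavin calculus}, Stochastic Process. Appl. \textbf{118} (2008), 614--628.

\bibitem{Rog} B.~A. Rogozin, \emph{An estimate for concentration functions}, Theory Probab. Appl. \textbf{6} (1961), 94--97.

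\bibitem{Str} V.~Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist. \textbf{36} (1965), 423--439.

\bibitem{SS} A.~Str\"ombergsson and A.~S\"odergren, \emph{On the generalized circle problem for a random lattice in large dimension}, arXiv:1611.06332.

\end{thebibliography}

\end{document}
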